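# A Short Convergence Proof for the Two-Step Gradient Method with Two Momentum Parameters on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient method with a constant step $h>0$ and constant momentum parameters $\beta_1\in[0,1)$, $\beta_2\ge 0$ is considered for a strongly convex quadratic function with largest Hessian eigenvalue $L$. Krivovichev and Sergeeva proved that it converges if $h<2(1+\beta_1)/((1+2\beta_2)L)$. A simpler proof of this theorem is given. Along each eigenvector of the Hessian, one iteration is shown to shrink one coordinate of a plane and then rotate the plane. The proof needs no characteristic roots, stability criterion, spectral radius theorem or case distinction. Their second theorem, that the largest modulus of the characteristic roots is attained at an end of the spectral interval, is also proved in a few lines, for all real parameters.

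**Keywords:** convex optimization; heavy ball method; momentum; elementary proof

## 1. Introduction

Momentum methods are standard tools in machine learning and numerical linear algebra, and their parameters are often chosen by studying quadratic functions. The basic example is Polyak's heavy ball method [1]. Lessard et al. [2] added a second momentum parameter, which shifts the point where the gradient is evaluated.

Krivovichev and Sergeeva [3] proved two theorems about this method on strongly convex quadratics. The main one is a convergence condition, derived by a conformal mapping and the Routh–Hurwitz criterion. The second reduces the convergence rate to the extreme eigenvalues of the Hessian, and is derived by differentiating formulas for the characteristic roots in several cases. Gitman et al. [4] obtained analogous results for quasi-hyperbolic momentum.

The shortest proofs that I know use the Jury stability test. Van Scoy and Lessard [5, Appendix A.1] applied it to a rescaled characteristic polynomial, which gives both the stability region and the reduction to the extreme eigenvalues. Mohammadi et al. [6, Lemmas 1–3] recast this argument as the inclusion of a segment in a triangle. Recently, Pasechnyuk-Vilensky and Takáč [7, Lemma 2.1] stated the convergence condition as a necessary and sufficient one. The reduction to the extreme eigenvalues is also closely related to Fell's bound [8] on zeros of convex combinations of real polynomials.

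Second-order recurrences can also be studied through their energy. Samarskii [9] did this for three-level difference schemes, and Orvieto [10] for a heavy ball method with increasing momentum. Golub and Varga [11] related the second-order Richardson iteration to successive overrelaxation. In signal processing, Gray and Markel [12] realized recursive filters by plane rotations.

The proofs in [3,5,6] leave the essential step to a cited stability criterion. This paper proves both theorems of [3] in full without one. The change of variables used for the main theorem is the second-order case of the normalized lattice form of [12], and the decreasing quantity is an energy of the kind used in [9,10]. These ideas and the two theorems are known. The contribution is the short direct argument for this method, and nothing from the cited works is assumed in it.

Section 2 contains the theorems and their proofs. Section 3 compares the proofs with earlier ones, and Section 4 summarizes the results.

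## 2. Analysis of the Two-Step Method

Let $A$ be a symmetric $d\times d$ matrix with eigenvalues $0<l=\lambda_1\le\dots\le\lambda_d=L$, let $b\in\mathbb R^d$, and let

$$f(x)=\tfrac12(x,Ax)-(b,x). \tag{1}$$

The minimizer is $x^*=A^{-1}b$, and $\nabla f(x)=A(x-x^*)$. Starting from $x^{-1},x^0\in\mathbb R^d$, the method is

$$x^{k+1}=x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1}),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}). \tag{2}$$

This is method (4) of [3]. In its expanded form (6) there, the term $-hb$ should read $+hb$.

Take an orthonormal basis of eigenvectors of $A$. Let $e_k$ be the coordinate of $x^k-x^*$ along one of them, with eigenvalue $\lambda$. Then (2) gives

$$e_{k+1}=(1+\mu-h\lambda)\,e_k-\mu\,e_{k-1},\qquad \mu=\mu(\lambda)=\beta_1-h\beta_2\lambda. \tag{3}$$

### 2.1. Convergence Conditions

**Theorem 1** ([3, Theorem 1]). *Let $h>0$, $\beta_1\in[0,1)$, $\beta_2\ge0$ and*

$$h<\frac{2(1+\beta_1)}{(1+2\beta_2)L}. \tag{4}$$

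*Then method (2), applied to function (1), converges to $x^*$ for all $x^{-1},x^0\in\mathbb R^d$.*

**Proof of Theorem 1.** It suffices to show that $e_k\to0$ in (3) for each $\lambda\in[l,L]$.

(1) By (4), $h\lambda(1+2\beta_2)<2(1+\beta_1)$, that is, $0<h\lambda<2(1+\mu)$. Hence $-1<\mu\le\beta_1<1$, and there is an angle $\varphi\in(0,\pi)$ with $h\lambda=(1+\mu)(1-\cos\varphi)$. Put

$$u_k=e_k\cos\varphi-e_{k-1},\qquad v_k=e_k\sin\varphi .$$

Then (3) reads $e_{k+1}=\mu u_k+e_k\cos\varphi$. Substituting this into the definitions of $u_{k+1}$ and $v_{k+1}$ gives

$$\begin{pmatrix}u_{k+1}\\ v_{k+1}\end{pmatrix}=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}\begin{pmatrix}\mu u_k\\ v_k\end{pmatrix}. \tag{5}$$

(2) A rotation preserves length, so $V_k=u_k^2+v_k^2$ satisfies

$$V_k-V_{k+1}=(1-\mu^2)\,u_k^2. \tag{6}$$

Thus $V_k$ is nonincreasing and nonnegative, so it converges, and (6) gives $u_k\to0$. By the first row of (5),

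$$e_k\sin^2\varphi=\mu u_k\cos\varphi-u_{k+1}\to0 .$$

Since $\sin\varphi\ne0$, it follows that $e_k\to0$. □

### 2.2. Analysis of the Convergence Rate

Let $s=(h,\beta_1,\beta_2)$. The characteristic polynomial of (3) is

$$p_\lambda(\zeta)=\zeta^2-\bigl(1+\mu(\lambda)-h\lambda\bigr)\zeta+\mu(\lambda), \tag{7}$$

and its coefficients are real affine functions of $\lambda$. Denote by $r(s,\lambda)$ the largest modulus of its roots. This is the spectral radius studied in [3]; the extra factor $1/2$ in formula (13) there does not affect the next statement.

**Theorem 2** ([3, Theorem 2]). *For all real $h,\beta_1,\beta_2$ and all $\lambda\in[l,L]$,*

$$r(s,\lambda)\le\max\{r(s,l),\,r(s,L)\}.$$

**Proof of Theorem 2.** Let $\zeta$ be a root of $p_\lambda$. We find $t\in\{l,L\}$ with $|\zeta|\le r(s,t)$.

(1) Let $\zeta$ be real. The affine function $t\mapsto p_t(\zeta)$ vanishes at $\lambda$, so $p_t(\zeta)\le0$ for some $t\in\{l,L\}$. Since $p_t$ is a monic real quadratic, $\zeta$ lies in the closed interval between its real roots. Hence $|\zeta|\le r(s,t)$.

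(2) Let $\zeta$ be non-real. The other root is $\bar\zeta$, so $|\zeta|^2=\mu(\lambda)$. Since $\mu$ is affine, $\mu(\lambda)\le\mu(t)$ for some $t\in\{l,L\}$. But $\mu(t)$ is the product of the roots of $p_t$, so $|\zeta|^2\le r(s,t)^2$. □

Both proofs are now complete. The following remarks show that the spectral information obtained in [3] is not lost, and that an explicit rate is also available.

**Remark 1.** *Under the assumptions of Theorem 1, $r(s,\lambda)<1$ for all $\lambda\in[l,L]$.* Indeed, if $\zeta\ne0$ is a root of (7), then the real and imaginary parts of $\zeta^k$ solve (3). They tend to zero by the proof of Theorem 1, so $|\zeta|<1$.

**Remark 2.** *For $h>0$, $\beta_1\in[0,1)$ and $\beta_2\ge0$, condition (4) is necessary for convergence from all starting pairs* (compare [7]). If it fails, then $p_L(-1)=2(1+\mu(L))-hL\le0$, so $p_L$ has a real root $\zeta\le-1$. For an eigenvector $w$ of $A$ with eigenvalue $L$, the sequence $x^k=x^*+\zeta^kw$ satisfies (2) and does not converge.

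**Remark 3.** *Under the assumptions of Theorem 1, along each eigenvector,*

$$V_{k+2}\le\Bigl(1-\tfrac12(1-\mu^2)\sin^2\varphi\Bigr)V_k. \tag{8}$$

Indeed, the first row of (5), the Cauchy–Schwarz inequality and $|\mu|<1$ give

$$V_k\sin^2\varphi=u_k^2\sin^2\varphi+(\mu u_k\cos\varphi-u_{k+1})^2\le2(u_k^2+u_{k+1}^2).$$

By (6), $V_k-V_{k+2}=(1-\mu^2)(u_k^2+u_{k+1}^2)$, and (8) follows. Since $e_k^2\sin^2\varphi\le V_k$, the convergence is linear. The factor in (8) is not sharp in general.

## 3. Discussion

All the proofs compared here begin by diagonalizing $A$. Table 1 lists what they use afterwards.

**Table 1.** Ingredients of the proofs after diagonalization.

| Proof | Theorem 1 | Theorem 2 |
|---|---|---|
| [3] | Spectral radius theorem; block determinants; conformal mapping; Routh–Hurwitz criterion | Root formulas; cases by the signs of the discriminant and trace; derivatives of the roots |
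| [5,6] | Spectral radius theorem; Jury test | Rescaling; both directions of the Jury test; convexity of the resulting sets |
| Section 2 | A rotation preserves length; a bounded monotone sequence converges | Sign of a quadratic between its roots; product of the roots |

The proofs in [5,6] are short because the Jury test is quoted. For polynomial (7), the test says that both roots lie in the open unit disk exactly when $|\mu|<1$ and $0<h\lambda<2(1+\mu)$. This is the whole difficulty of Theorem 1, expressed in terms of roots. A self-contained proof along those lines needs two more arguments. First, the test must be proved, which is usually done by separating real and non-real roots. Second, one must pass from the roots to the iterates, by the Jordan form or by solving the recurrence separately for simple and double roots.

Identity (5) replaces both arguments. It is verified by one substitution, and it has the same form for real, double and non-real roots. It also explains the hypotheses. The inequality $|\mu|<1$ says that the first coordinate is shrunk. Condition (4) provides an angle strictly between $0$ and $\pi$, so the rotation moves the second coordinate axis off itself and no direction escapes the shrinking. In the language of [12], $\mu$ and $-\cos\varphi$ are the reflection coefficients of (7).

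An energy proof in the manner of [9] introduces a quadratic form, checks that it is positive, and computes its decrease. Here the form is $V_k=e_k^2-2e_ke_{k-1}\cos\varphi+e_{k-1}^2$. In the coordinates $(u_k,v_k)$ it is the squared length, so neither its positivity nor its decrease needs a separate calculation.

The proof of Theorem 2 shares with [5,6] the observation that the coefficients of (7) are affine in $\lambda$. It follows a single root, and so avoids describing the set of all polynomials with a given bound on their roots.

## 4. Conclusions

For method (2) with constant parameters on a strongly convex quadratic function, the following were obtained:

1. The convergence theorem of [3] was proved for its full range $\beta_1\in[0,1)$, $\beta_2\ge0$, $0<h<2(1+\beta_1)/((1+2\beta_2)L)$, and for arbitrary starting pairs. The proof rests on the single identity (5).
2. The endpoint theorem of [3] was proved for all real parameters, without root formulas or a stability test.
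3. Under the assumptions of Theorem 1, identity (5) also gave the explicit linear estimate (8).

The arguments use the linearity of the gradient, and no claim is made about non-quadratic functions.
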